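\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\Psoft}{\Pi^{soft}}
\DeclareMathOperator{\smin}{smin}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title[Posterior Sampling as Soft Minimization]{Posterior Sampling as Soft Minimization: A Short Proof of the Data-Diversity Guarantees for Offline Reinforcement Learning}
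\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much analysis is needed to show that pessimistic actor-critic methods learn efficiently from offline data. Nguyen-Tang and Arora gave matching sub-optimality bounds for critics based on version spaces (VS), regularized optimization (RO), and posterior sampling (PS), the last through a long separate argument. We give a short, self-contained proof of all three bounds. The PS critic is the RO critic with its two minima replaced by soft minima, and each replacement costs one prior-mass term on every dataset. One concentration lemma therefore serves all three critics. The proof covers infinite function classes, misspecification, and adaptively collected data. It also removes the restriction on the PS learning rate and the realizability assumption for RO. The printed statements need three small corrections, which we justify by counterexamples.
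\end{abstract}

\maketitle

\section{Introduction}

An offline reinforcement learning (RL) agent has to choose a policy from episodes that someone else collected. When those episodes cover only part of the environment, the usual remedy is pessimism: a critic assigns the current policy the lowest value that the data support, and an actor improves the policy against that estimate \citep{xie,zanette}.

\citet{na}, cited below as NA, study three such critics. One searches a version space, one solves a regularized minimax problem, and one samples from a posterior. Their main result (Theorems 1--3 of NA) is that all three obey the same sub-optimality bound, in which distribution shift enters through a coefficient called data diversity.

Although the bounds match, the proofs do not. For posterior sampling, NA adapt the method of \citet{dann}. They introduce a tempered posterior, split its expected log-partition function into three kinds of terms, bound it from both sides, and finally remove the tempering by a limit. The actor's policy depends on the data, so four of these estimates need a covering argument of their own. One also imports a localization lemma.

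We make two contributions. (I) We prove the three theorems from four elementary lemmas, after which the PS theorem takes two paragraphs. (II) The same proof gives somewhat more than NA state, as summarized in Table~\ref{tab}. Section~\ref{sec:guarantees} compares the statements term by term and lists the places where the printed ones must be corrected.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{NA} & \textbf{This paper}\\ \hline
Auxiliary lemmas and propositions & 26 & 4\\
\quad of which used only for PS & 14 & 0\\
Covering arguments & 6 & 1\\ \hline
PS learning rate & $\gamma\le 1/(144(e-2)b^2)$ & any $\gamma>0$\\
PS guarantee over the data & in expectation & also with high probability\\
Assumptions for RO & closedness, realizability & closedness\\ \hline
\end{tabular}
\vspace{6pt}
\caption{The two proofs of Theorems~\ref{thm:vs}--\ref{thm:ps} and what they yield.}
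\label{tab}
\end{table}

\para{Overview of Techniques.}
The RO critic contains an inner minimum, which debiases the temporal difference loss, and an outer minimum, which selects the value function. In the PS critic, the normalizer of the likelihood is a soft version of the inner minimum, and the posterior draw is a soft version of the outer one. A soft minimum exceeds the largest value on a set by at most a multiple of the log inverse prior mass of that set. This is a deterministic fact, and its two uses produce exactly the two prior complexities in the PS bound.

The randomness of the data is dealt with once, before any posterior appears, by comparing empirical and population squared Bellman errors uniformly over functions and policies. From then on the dataset is fixed, so the dependence of the actor on the data causes no difficulty.

\section{Background and problem formulation}

We use the setting of NA. As they do, we take for granted that the quantities below are measurable and that the critics' minimizers exist.

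\subsection{Episodic Markov decision process}
The process has horizon $H$, action space $\cA$, and a fixed initial state $s_1$. Each reward, and the total reward of each episode, lies in $[-b,b]$, where $b\ge1$. A policy $\sigma=(\sigma_h)_{h\in[H]}$ has value functions $Q_h^\sigma$ and $V_h^\sigma$, and $\E_\sigma$ denotes expectation over its trajectory. We write $f_h(s,\sigma)=\E_{a\sim\sigma_h(\cdot|s)}f_h(s,a)$ and
\[
(\T_h^\sigma f_{h+1})(s,a)=\E[r_h+f_{h+1}(s_{h+1},\sigma)\mid s_h=s,\ a_h=a].
\]
Inside an expectation, a step-$h$ function is evaluated at $(s_h,a_h)$. The symbol $\lesssim$ hides only absolute constants.

\subsection{Offline data generation}
The dataset $\cD$ consists of $K$ episodes $(s_h^k,a_h^k,r_h^k)_{h\in[H]}$. Episode $k$ follows a policy $\mu^k$ that may depend on the earlier episodes. Put $\E_\mu=\frac1K\sum_k\E_{\mu^k}$; for adaptive data, this average is itself random. A learned policy $\hat\pi$ is judged against a comparator $\pi$ by $\subopt_\pi(\hat\pi)=V_1^\pi(s_1)-V_1^{\hat\pi}(s_1)$.

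\subsection{Policy and function classes}
Let $\cF=\cF_1\times\dots\times\cF_H$, where $\cF_h$ consists of state-action functions with values in $[-b,b]$, and set $f_{H+1}=0$. The class $\Psoft_h(T)$ contains the rules $\sigma_h(a|s)\propto\exp(\eta\sum_{i\le t}g_i(s,a))$ with $t\le T$, $g_i\in\cF_h$, and $\eta\in[0,1]$. Let $\Psoft(T)=\prod_h\Psoft_h(T)$ and $\Psoft=\bigcup_T\Psoft(T)$.

\begin{assumption}[Approximate realizability]\label{as:real}
For every $\sigma\in\Psoft$, some $f\in\cF$ satisfies $|f_h(s,a)-Q_h^\sigma(s,a)|\le\xi_h$ for all $h$, all $a$, and $\mu$-almost every step-$h$ state $s$.
\end{assumption}

\begin{assumption}[Approximate Bellman closedness]\label{as:closed}
For every $\sigma\in\Psoft$, $h\in[H]$, and $f\in\cF$, some $g\in\cF_h$ satisfies $\|g-\T_h^\sigma f_{h+1}\|_\infty\le\nu_h$.\footnote{NA write this with an infimum over $g$. If it is not attained, apply our bounds with slightly larger $\nu_h$ and pass to the limit. No algorithm uses $\nu_h$.}
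\end{assumption}

\subsection{Effective sizes of policy and function classes}
Let $d_\cF(\eps)$ be the maximum over $h$ of the log $\eps$-covering number of $\cF_h$ in the supremum norm. Define $d_\Pi(\eps,T)$ likewise for $\Psoft_h(T)$, with the distance $\sup_s\|\sigma_h(\cdot|s)-\sigma'_h(\cdot|s)\|_1$.

For a prior $p_0=\prod_hp_{0,h}$ on $\cF$, put $\cF_h^\sigma(\eps;f')=\{g\in\cF_h:\|g-\T_h^\sigma f'\|_\infty\le\eps\}$ and
\[
d_0(\eps)=\sup_{\sigma\in\Psoft,\,f\in\cF}\sum_h\ln\frac1{p_{0,h}(\cF_h^\sigma(\eps;f_{h+1}))},\qquad
d_0'(\eps)=\sup_{\sigma\in\Psoft}\sum_h\ln\frac1{p_{0,h}(\cF_h^\sigma(\eps;Q^\sigma_{h+1}))}.
\]

\section{Algorithms}\label{sec:alg}

The framework of NA, called GOPO, starts from the uniform policy $\pi^1$. In round $t\in[T]$, a critic receives $\sigma=\pi^t$ and returns $f^t\in\cF$. The actor then sets
\[
\pi_h^{t+1}(a|s)\propto\pi_h^t(a|s)\exp(\eta f_h^t(s,a)).
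\]
The output $\hat\pi$ is drawn uniformly from $\pi^1,\dots,\pi^T$. All critics use the loss
\[
\hat L_h(g,f_{h+1})=\sum_{k=1}^K\big(g(s_h^k,a_h^k)-r_h^k-f_{h+1}(s_{h+1}^k,\sigma)\big)^2 .
\]

To describe them together, take a probability measure $p$, a bounded function $\phi$, and $\gamma\in(0,\infty)$. The \emph{soft minimum} of $\phi$ is
\[
\smin^\gamma_{x\sim p}\phi(x)=-\gamma^{-1}\ln\E_{x\sim p}e^{-\gamma\phi(x)}.
\]
For $\gamma=\infty$ we define it to be the infimum of $\phi$ over its whole domain. Set
\[
\cL_h^\gamma(f)=\hat L_h(f_h,f_{h+1})-\smin^\gamma_{g\sim p_{0,h}}\hat L_h(g,f_{h+1}),\qquad\gamma\in(0,\infty].
\]

\para{Version space-based critic (VSC).}
Minimize $f_1(s_1,\sigma)$ over the $f\in\cF$ that satisfy $\cL_h^\infty(f)\le\beta$ for all $h$.

\para{Regularized optimization-based critic (ROC).}
Minimize $\lambda f_1(s_1,\sigma)+\sum_h\cL_h^\infty(f)$ over $\cF$.

\para{Posterior sampling-based critic (PSC).}
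Draw $f$ from the distribution proportional to
\begin{equation}\label{eq:post}
p_0(f)\,e^{-\lambda f_1(s_1,\sigma)}\prod_h\frac{e^{-\gamma\hat L_h(f_h,f_{h+1})}}{\E_{g\sim p_{0,h}}e^{-\gamma\hat L_h(g,f_{h+1})}}
=p_0(f)\exp\Big(-\lambda f_1(s_1,\sigma)-\gamma\sum_h\cL_h^\gamma(f)\Big).
\end{equation}
The left side is the definition in NA. The right side shows PSC as a soft version of ROC.

\section{Main results}

\subsection{Data diversity}

\begin{defn}[NA]\label{def:div}
$\cC(\pi;\eps)$ is the least $C\ge0$ such that $(\E_\pi g)^2\le C\,\E_\mu[g^2]+\eps$ for all $h$ and all $g\in\cF_h-\cF_h$. It is infinite if there is no such $C$.
\end{defn}

\subsection{Offline learning guarantees}\label{sec:guarantees}

Fix $\kappa>0$. A \emph{comparator} is any policy $\pi$ with $\KL(\pi_h(\cdot|s)\|\pi_h^1(\cdot|s))\le\kappa$ for all $h$ and $s$. NA take $\kappa=\ln\mathrm{Vol}(\cA)$. For finite $\cA$ this is $\ln|\cA|$, and then every policy is a comparator. Throughout,
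\begin{gather*}
\eta=\sqrt{\frac{\kappa}{4(e-2)b^2T}},\qquad\zeta_{opt}=Hb\sqrt{\frac\kappa T},\qquad\bar\nu=\sum_h\nu_h,\qquad\zeta_\nu=K\sum_h\nu_h^2,\\
\tilde d_{opt}=\max\{d_\cF(\eps),d_\Pi(\eps,T)\},\qquad
\tilde d_{ps}=\max\Big\{\tilde d_{opt},\frac{d_0(\eps)}{\gamma Hb^2},\frac{d_0'(\eps)}{\gamma Hb^2}\Big\},\\
w=200b^2\big(3\tilde d_{opt}+K\eps+\ln(H/\delta)\big),\qquad\xi_*=\min\{2b,\max_h\xi_h\},\qquad\delta\in(0,1].
\end{gather*}

\begin{theorem}[Guarantees for GOPO-VSC]\label{thm:vs}
Let Assumptions~\ref{as:real} and~\ref{as:closed} hold, and run VSC with $\beta=w+6K\xi_*^2$. With probability at least $1-2\delta$, for all $\eps,\eps_c,\lambda>0$ and all comparators $\pi$,
\begin{align*}
\E[\subopt_\pi(\hat\pi)\mid\cD]\lesssim{}&\frac{Hb^2\max\{\tilde d_{opt},\ln(H/\delta)\}+b^2KH\eps+\zeta_\nu+bK\xi_*}{\lambda}\\
&+\frac{\lambda H\,\cC(\pi;\eps_c^2)}K+H\eps_c+\xi_1+\bar\nu+\zeta_{opt}.
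\end{align*}
\end{theorem}

\begin{theorem}[Guarantees for GOPO-ROC]\label{thm:ro}
Let Assumption~\ref{as:closed} hold, and run ROC with parameter $\lambda$. With probability at least $1-2\delta$, for all $\eps,\eps_c,\lambda>0$ and all comparators $\pi$,
\begin{align*}
\E[\subopt_\pi(\hat\pi)\mid\cD]\lesssim{}&\frac{Hb^2\max\{\tilde d_{opt},\ln(H/\delta)\}+b^2KH\eps+\zeta_\nu}{\lambda}\\
&+\frac{\lambda H\,\cC(\pi;\eps_c^2)}K+H\eps_c+\bar\nu+\zeta_{opt}.
\end{align*}
\end{theorem}

\begin{theorem}[Guarantees for GOPO-PSC]\label{thm:ps}
Let Assumption~\ref{as:closed} hold, and run PSC with any $\gamma,\lambda>0$. For all $\eps,\eps_c>0$ and all comparators $\pi$,
\[
\E[\subopt_\pi(\hat\pi)]\lesssim\frac{\gamma\,(Hb^2\tilde d_{ps}+b^2KH\eps+\zeta_\nu)}{\lambda}
+\frac{\lambda H\,\E[\cC(\pi;\eps_c^2)]}{K\gamma}+H\eps_c+\eps+\bar\nu+\zeta_{opt}.
\]
With probability at least $1-2\delta$, the same bound holds for $\E[\subopt_\pi(\hat\pi)\mid\cD]$ and all comparators, with $\cC$ in place of $\E[\cC]$ and $\tilde d_{ps}+\ln(H/\delta)$ in place of $\tilde d_{ps}$.
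\end{theorem}

\para{(I) The bounds of NA follow.}
Their bounds arise from ours by enlarging or adding terms. They have $K\sum_h(\nu_h^2+b\nu_h)$ in place of $\zeta_\nu$. Their first two theorems both contain $\xi_1$ and $bK\sum_h\xi_h/\lambda$. Their third restricts $\gamma$ and has extra terms in an auxiliary parameter $\delta$.

Our radius meets their prescription $\beta=O(b^2K\eps+bK\max_h\xi_h+Hb^2\max\{\tilde d_{opt},\ln(H/\delta)\})$. Choosing it this small matters, because the constraints of VSC give $\sum_h\cL_h^\infty\le H\beta$, whereas the proof in NA uses the bound $\beta$ for this sum. For a larger radius, our proof adds a term of order $H\beta/\lambda$.

\para{(II) Corrections to the printed statements.}
We depart from the printed text in three places. In each, we adopt what the proof in NA uses, and Appendix~\ref{app:ex} shows that the literal statement is false.
\begin{enumerate}
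\item The term $H\eps_c$ goes with $\cC(\pi;\eps_c^2)$ rather than $\cC(\pi;\eps_c)$, because the slack in Definition~\ref{def:div} is on the squared scale.
\item In Assumption~\ref{as:real}, a single $f$ must serve for all actions at the visited states. This concerns only Theorem~\ref{thm:vs}.
\item For infinite $\cA$, the KL bound on the comparator is a hypothesis. It does not hold automatically.
\end{enumerate}
Also, $\cC$ is random for adaptive data, so the in-expectation bound is written with $\E[\cC]$. This changes nothing when the behavior policies are fixed in advance.

\para{(III) A common rate.}
Tuning $\lambda$ gives the unified guarantee.

\begin{prop}\label{prop}
Suppose that $\nu_h=\xi_h=0$ for all $h$. Take $\eps=1/K$, and let $\bar C>0$ be an upper bound on $\E[\cC(\pi;1/K)]$. Let $\iota=\tilde d+\ln(eHbK)$, where $\tilde d$ is $\tilde d_{opt}$ for VSC and ROC and $\tilde d_{ps}$ for PSC. With suitable parameters, each of the three algorithms satisfies
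\[
\E[\subopt_\pi(\hat\pi)]\lesssim Hb\sqrt{\bar C\iota/K}+H/\sqrt K+\zeta_{opt}.
\]
\end{prop}

\subsection{Extended discussion}

\para{Compared with earlier analyses of posterior sampling.}
The normalized likelihood is due to \citet{dann}, as is the observation that it is unchanged when the loss of the exact Bellman backup is subtracted. The tilted prior goes back to \citet{feelgood}. NA saw that a data-dependent actor calls for uniform convergence. Both NA and \citet{dann} use the Gibbs variational identity, in the tradition of \citet{zhang06}. Viewing a Gibbs sample as an approximate minimizer on a fixed dataset is also familiar from the exponential mechanism \citep{mt}. Our contribution is to take this view of both minima, after a single use of uniform convergence. This removes the tempering, the log-partition decomposition, and the localization step.

\para{Compared with earlier analyses of optimization-based critics.}
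Here our tools are standard. The loss $\cL^\infty_h$ comes from \citet{antos}. Comparisons between it and the squared Bellman error appear in \citet{chen}, \citet{xie} and, for adaptive data, \citet{jin}. Lemma~\ref{lem:conc} expresses such a comparison through offset processes \citep{liang}. Lemma~\ref{lem:red} combines the decomposition of \citet{xie} and \citet{zanette}, the analysis of Hedge \citep{fs}, and the decoupling step of NA. \citet{mex} analyze a regularized objective of the same shape in online RL.

\para{Compared with later work.}
\citet{na2} study a version-space critic under a more general transfer condition, and \citet{survey} survey the area. \citet{li} treat the critic as an oracle and state the actor's regret in the KL form that we use. We know of no later proof of the PS guarantee.

\section{Conclusion}
The VS, RO, and PS critics have matching guarantees because each keeps the same population quantity small: overestimation at the initial state plus squared Bellman error on the data. For PS, the only additional cost is one prior-mass term for each softened minimum.

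\appendix

\section{Preparation}

We use the inequalities of Jensen and Markov, the non-negativity of KL divergence, and the lemma of \citet{hoeffding}: if $|X|\le b$, then $\ln\E e^{\eta X}\le\eta\E X+\eta^2b^2/2$. Everything else is proved here.

If $\eta>1$, then $\zeta_{opt}\ge b$, and the theorems follow from $\subopt_\pi\le2b$. So assume $\eta\le1$, which puts every $\pi^t$ in $\Psoft(T)$. For $f\in\cF$ and a policy $\sigma$, define
\begin{align*}
\cE_h(f)&=\T_h^\sigma f_{h+1}-f_h &&\text{(Bellman error)},\\
S_h(f)&=K\,\E_\mu[\cE_h(f)^2] &&\text{(population squared error)},\\
\Delta_h(f)&=\hat L_h(f_h,f_{h+1})-\hat L_h(\T_h^\sigma f_{h+1},f_{h+1}) &&\text{(excess empirical loss)},\\
B(f)&=f_1(s_1,\sigma)-V_1^\sigma(s_1) &&\text{(overestimation)}.
\end{align*}
The dependence on $\sigma$ is suppressed. When the argument is $f^t$, the policy is $\sigma=\pi^t$.

\subsection{Soft minima}

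\begin{lemma}\label{lem:gibbs}
Let $\phi$ be bounded, $\gamma\in(0,\infty)$, and $\hat p\propto e^{-\gamma\phi}p$. For every probability measure $q$,
\[
\inf\phi\le\E_{\hat p}\phi\le\smin_p^\gamma\phi\le\E_q\phi+\gamma^{-1}\KL(q\|p).
\]
In particular, $\smin_p^\gamma\phi\le\sup_G\phi+\gamma^{-1}\ln(1/p(G))$ whenever $p(G)>0$.
\end{lemma}

\begin{proof}
Since $\ln(d\hat p/dp)=\gamma(\smin_p^\gamma\phi-\phi)$, we have
\[
\E_q\phi+\gamma^{-1}\KL(q\|p)=\smin_p^\gamma\phi+\gamma^{-1}\KL(q\|\hat p).
\]
This gives the third inequality, and $q=\hat p$ gives the second. For the last claim, take $q=p(\cdot\mid G)$.
\end{proof}

\subsection{Concentration}
Taking suprema over $f\in\cF$ and $\sigma\in\Psoft(T)$, define
\[
W_h^-=\sup\big(\tfrac12S_h-\Delta_h\big),\quad W_h^+=\sup\big(\Delta_h-\tfrac32S_h\big),\quad W_h=W_h^-+W_h^+,\quad W=\sum_hW_h.
\]
These are functions of the dataset alone. By definition, for all such $f$ and $\sigma$,
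\begin{equation}\label{eq:W}
\tfrac12S_h(f)-W_h^-\le\Delta_h(f)\le\tfrac32S_h(f)+W_h^+.
\end{equation}

\begin{lemma}\label{lem:conc}
For every $\eps>0$, $\E W_h\le200b^2(3\tilde d_{opt}+K\eps)$. With probability at least $1-2\delta$, we have $\max_hW_h\le w$ for all $\eps>0$.
\end{lemma}

\begin{proof}
Fix $f$ and $\sigma$, and put $\theta=1/(100b^2)$. In episode $k$, write
\[
x=f_h(s_h^k,a_h^k),\qquad y=r_h^k+f_{h+1}(s_{h+1}^k,\sigma),\qquad u=(\T_h^\sigma f_{h+1})(s_h^k,a_h^k).
\]
Then $|x|\le b$ and $|y|,|u|\le2b$, and $u$ is the mean of $y$ given the history up to $(s_h^k,a_h^k)$. The $k$th summand of $\Delta_h$ is
\[
X_k=(x-y)^2-(u-y)^2=(x-u)(x+u-2y).
\]
Let $\E_k$ condition on the first $k-1$ episodes, and put $m_k=\E_k(x-u)^2$, so that $\sum_km_k=S_h$. We have $\E_kX_k=m_k$, $\E_kX_k^2\le49b^2m_k$, and $|\theta X_k|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E_ke^{\pm\theta X_k}\le\exp\big(\pm\theta m_k+\tfrac12\theta m_k\big).
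\]
By successive conditioning, both $e^{\theta(\Delta_h-3S_h/2)}$ and $e^{\theta(S_h/2-\Delta_h)}$ have mean at most $1$.

These variables depend on $(f,\sigma)$ only through $(f_h,f_{h+1},\sigma_{h+1})$. Round this triple to a product of $\eps$-covers, which has at most $\exp(3\tilde d_{opt})$ elements. Then $x$ moves by at most $\eps\le b\eps$, and $y$ and $u$ move by at most $\eps+b\eps\le2b\eps$. Hence $(x-y)^2$ and $(x-u)^2$ move by at most $18b^2\eps$, and $(u-y)^2$ by at most $32b^2\eps$. Each exponent therefore moves by at most $\theta K(18+32+27)b^2\eps\le K\eps$. Summing over the cover gives
\[
\E e^{\theta W_h^\pm}\le\inf_{\eps>0}\exp(3\tilde d_{opt}+K\eps).
\]
Jensen's inequality gives the first claim. Markov's inequality, applied to the $2H$ variables $e^{\theta W_h^\pm}$, gives the second.
\end{proof}

\subsection{The empirical loss}
The remaining two lemmas hold for every dataset. Both use Assumption~\ref{as:closed}.

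\begin{lemma}\label{lem:loss}
For all $\gamma\in(0,\infty]$, $\eps>0$, $f\in\cF$, and $\sigma\in\Psoft(T)$,
\[
\cL_h^\gamma(f)\le\tfrac32S_h(f)+W_h\qquad\text{and}\qquad
\tfrac12\sum_hS_h(f)\le\sum_h\cL_h^\gamma(f)+W+R_\gamma,
\]
where $R_\infty=\frac32\zeta_\nu$, and $R_\gamma=\frac32HK\eps^2+d_0(\eps)/\gamma$ for finite $\gamma$.
\end{lemma}

\begin{proof}
Soft minima commute with adding constants. Thus $\cL_h^\gamma(f)=\Delta_h(f)-M_h$, where $M_h$ is the soft minimum of $\Delta_h$ as $f_h$ is replaced by $g\sim p_{0,h}$, with $f_{h+1}$ fixed. By \eqref{eq:W}, $\Delta_h\ge-W_h^-$ everywhere, so $M_h\ge-W_h^-$. The upper bound in \eqref{eq:W} now gives the first claim.

For $\gamma=\infty$, the function $g$ of Assumption~\ref{as:closed} and \eqref{eq:W} give $M_h\le W_h^++\frac32K\nu_h^2$. For finite $\gamma$, Lemma~\ref{lem:gibbs} with $G=\cF_h^\sigma(\eps;f_{h+1})$ gives
\[
M_h\le W_h^++\tfrac32K\eps^2+\gamma^{-1}\ln(1/p_{0,h}(G)).
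\]
Insert these bounds into $\frac12S_h(f)\le\cL_h^\gamma(f)+M_h+W_h^-$ and sum over $h$.
\end{proof}

\subsection{Error decomposition, decoupling, and the actor}
Fix a comparator $\pi$ and write $C=\cC(\pi;\eps_c^2)$, which we may assume to be finite. For $\tau>0$, define
\[
\Psi_\tau(f)=B(f)+\frac1{2\tau}\sum_hS_h(f).
\]

\begin{lemma}\label{lem:red}
For any critic outputs $f^1,\dots,f^T\in\cF$ and any $\tau>0$,
\[
\frac1T\sum_t\subopt_\pi(\pi^t)\le\frac1T\sum_t\Psi_\tau(f^t)+\frac{\zeta_\nu}{2\tau}+\frac{\tau HC}K+H\eps_c+\bar\nu+2\zeta_{opt}.
\]
\end{lemma}

\begin{proof}
For any $f$ and any policies $\pi$ and $\sigma$,
\begin{equation}\label{eq:tele}
V_1^\pi(s_1)-f_1(s_1,\sigma)=\sum_h\E_\pi\big[\cE_h(f)+f_h(s_h,\pi)-f_h(s_h,\sigma)\big].
\end{equation}
Indeed, the $h$th term equals $\E_\pi[r_h+f_{h+1}(s_{h+1},\sigma)-f_h(s_h,\sigma)]$, and these terms telescope. The left side is $\subopt_\pi(\sigma)-B(f)$.

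For $\sigma\in\Psoft$, take $g$ from Assumption~\ref{as:closed} and apply Definition~\ref{def:div} to $g-f_h$, which is within $\nu_h$ of $\cE_h(f)$. With the AM--GM inequality, this gives
\begin{equation}\label{eq:dec}
\E_\pi\cE_h(f)\le\sqrt C\Big(\sqrt{S_h(f)/K}+\nu_h\Big)+\eps_c+\nu_h
\le\frac{S_h(f)+K\nu_h^2}{2\tau}+\frac{\tau C}K+\eps_c+\nu_h.
\end{equation}

Next fix $h$ and $s$. Lemma~\ref{lem:gibbs} with $q=\pi_h(\cdot|s)$, the actor's update, and Hoeffding's lemma give in turn
\begin{align*}
\sum_tf_h^t(s,\pi)-\frac\kappa\eta
&\le\frac1\eta\ln\E_{a\sim\pi_h^1(\cdot|s)}e^{\eta\sum_tf_h^t(s,a)}\\
&=\frac1\eta\sum_t\ln\E_{a\sim\pi_h^t(\cdot|s)}e^{\eta f_h^t(s,a)}
\le\sum_tf_h^t(s,\pi^t)+\frac{\eta Tb^2}2.
\end{align*}
With our choice of $\eta$, it follows that
\begin{equation}\label{eq:hedge}
\frac1T\sum_t\big(f_h^t(s,\pi)-f_h^t(s,\pi^t)\big)\le2b\sqrt{\kappa/T}.
\end{equation}
Average \eqref{eq:tele} over $(f,\sigma)=(f^t,\pi^t)$, and insert \eqref{eq:dec} and \eqref{eq:hedge}.
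\end{proof}

It remains to bound $\Psi_\tau$ for each critic. The next three appendices are independent of one another.

\section{Proof of Theorem~\ref{thm:vs}}

Work on the event of Lemma~\ref{lem:conc}. For $\sigma=\pi^t$, let $f^\circ$ be the function of Assumption~\ref{as:real}. Since $Q_h^\sigma=\T_h^\sigma Q_{h+1}^\sigma$, we have $|\cE_h(f^\circ)|\le\min\{2\max_i\xi_i,3b\}\le2\xi_*$ almost surely under $\mu$. By Lemma~\ref{lem:loss}, $\cL_h^\infty(f^\circ)\le\beta$, so $f^\circ$ is feasible and
\begin{equation}\label{eq:pess}
B(f^t)\le B(f^\circ)\le\xi_1.
\end{equation}
Since $f^t$ is feasible too, the same lemma gives
\[
\Psi_\lambda(f^t)\le\xi_1+\frac{H\beta+W+R_\infty}\lambda\le\xi_1+\frac{2Hw+\frac32\zeta_\nu+6HK\xi_*^2}\lambda.
\]
If $H\xi_*\le b$, then $HK\xi_*^2\le bK\xi_*$, and Lemma~\ref{lem:red} with $\tau=\lambda$ proves the theorem.

If $H\xi_*>b$, then $bK\xi_*/\lambda+\lambda HC/K\ge2b\sqrt C$. It therefore suffices to prove the crude bound
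\begin{equation}\label{eq:crude}
\frac1T\sum_t\subopt_\pi(\pi^t)\le2b\sqrt C+\eps_c+\xi_1+\bar\nu+2\zeta_{opt},
\end{equation}
which is trivial unless $C<1$. Fix $n\in\mathbb N$. For $h=H,\dots,1$, choose $g_h\in\cF_h$ within $\nu_h$ of $\T_h^\sigma g_{h+1}$, and set $\sigma_h\propto e^{ng_h}\in\Psoft_h(n)$. This is well defined because $\T_h^\sigma$ involves only $\sigma_{h+1}$. Lemma~\ref{lem:gibbs} gives $g_h(s,\pi)-g_h(s,\sigma)\le\kappa/n$. Using this in \eqref{eq:tele} for $h\ge2$, and then applying Definition~\ref{def:div} to $g_1-f_1^t$, we get
\[
V_1^\pi(s_1)-\bar\nu-H\kappa/n\le g_1(s_1,\pi)\le f_1^t(s_1,\pi)+2b\sqrt C+\eps_c.
\]
Let $n\to\infty$, average over $t$, and apply \eqref{eq:hedge} and \eqref{eq:pess}. This proves \eqref{eq:crude}.\qed

\section{Proof of Theorem~\ref{thm:ro}}

Fix $\sigma=\pi^t$. Applying Assumption~\ref{as:closed} for $h=H,\dots,1$ yields $f^\circ\in\cF$ with $\|\cE_h(f^\circ)\|_\infty\le\nu_h$ for all $h$. Then \eqref{eq:tele} with $\pi=\sigma$ gives $B(f^\circ)\le\bar\nu$. The critic minimizes $J=B+\lambda^{-1}\sum_h\cL_h^\infty$. By the two parts of Lemma~\ref{lem:loss},
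\[
\Psi_\lambda(f^t)\le J(f^t)+\frac{W+R_\infty}\lambda\le J(f^\circ)+\frac{W+R_\infty}\lambda\le\bar\nu+\frac{2W+3\zeta_\nu}\lambda.
\]
Now apply Lemma~\ref{lem:red} with $\tau=\lambda$, and use $W\le Hw$ from Lemma~\ref{lem:conc}.\qed

\section{Proof of Theorem~\ref{thm:ps}}

We may assume that $\tilde d_{ps}<\infty$ and $\eps\le2b$, since the bound is trivial otherwise. Fix the dataset and any $\sigma\in\Psoft(T)$. Put $\tau=\lambda/\gamma$ and $J=B+\tau^{-1}\sum_h\cL_h^\gamma$. By \eqref{eq:post}, the posterior is $\hat p\propto e^{-\lambda J}p_0$. The set
\[
G=\{f\in\cF:\|f_h-Q_h^\sigma\|_\infty\le\eps\text{ for all }h\}=\prod_h\cF_h^\sigma(\eps;Q_{h+1}^\sigma)
\]
has prior mass at least $e^{-d_0'(\eps)}$. On $G$ we have $B\le\eps$ and $\|\cE_h\|_\infty\le2\eps$, so Lemma~\ref{lem:loss} gives $J\le\eps+(W+6HK\eps^2)/\tau$ there. The second part of Lemma~\ref{lem:loss}, followed by Lemma~\ref{lem:gibbs}, now gives
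\[
\E_{\hat p}\Psi_\tau\le\E_{\hat p}J+\frac{W+R_\gamma}\tau
\le\sup_GJ+\frac{d_0'(\eps)}\lambda+\frac{W+R_\gamma}\tau
\le\eps+\frac{\gamma(2W+8HK\eps^2)+d_0(\eps)+d_0'(\eps)}\lambda.
\]

The right side does not depend on $\sigma$. It therefore bounds $\E[\Psi_\tau(f^t)\mid\cD,\pi^t]$, however $\pi^t$ depends on the data and on earlier draws. By Lemma~\ref{lem:red}, for every dataset,
\[
\E[\subopt_\pi(\hat\pi)\mid\cD]\le\frac{\gamma(2W+8HK\eps^2+\zeta_\nu)+d_0(\eps)+d_0'(\eps)}\lambda+\frac{\lambda HC}{K\gamma}+H\eps_c+\eps+\bar\nu+2\zeta_{opt}.
\]
Here $\eps^2\le2b^2\eps$ and $d_0(\eps)+d_0'(\eps)\le2\gamma Hb^2\tilde d_{ps}$. The two bounds on $W_h$ in Lemma~\ref{lem:conc} give the two claims.\qed

\section{Proof of Proposition~\ref{prop}}

Take $\eps_c=1/\sqrt K$, $\delta=1/(bK)$, and $\tau=b\sqrt{K\iota/\bar C}$. Use $\lambda=\tau$ in Theorems~\ref{thm:vs} and~\ref{thm:ro}, and $\lambda=\gamma\tau$ in Theorem~\ref{thm:ps}. Then take expectations. The failure event of the first two theorems contributes at most $2b\cdot2\delta=4/K$.\qed

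\section{Why the corrections are needed}\label{app:ex}

These examples play no part in the proofs. Each is a bandit problem ($H=b=1$) with deterministic rewards and behavior. Take $\delta=1/4$, a uniform prior, and a small $x>0$.

\para{1. The slack in the data diversity.}
Let there be two arms, with $\cF=\{(0,x),(0,-x)\}$, and let the reward vector be either member of $\cF$. The behavior policy plays only the first arm. There is no misspecification, and $\cC(\pi;4x^2)=0$ for every $\pi$. Take $\eps_c=4x^2$, $\eps$ small, $T$ large, and then $\lambda$ large. The printed bounds, which use $\cC(\pi;\eps_c)$, become $O(x^2)$. But the two problems generate the same data, so any learner has expected sub-optimality at least $x/2$ against the best arm in one of them.

\para{2. The form of realizability.}
Let the rewards be $(0,-1)$, let $\cF=\{(0,1),(x,-1)\}$, and let both $\mu$ and $\pi$ play the first arm. Then $\nu_1=x$ and $\cC(\pi;0)=1$. The printed assumption checks only the pairs in the support of $\mu$, and it lets $f$ depend on the pair. Either relaxation alone allows $\xi_1=0$ here.

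With $\xi_1=0$ and $\eps=1/K$, the prescribed radius is $O(\ln K)$. The function $(x,-1)$ has excess loss $Kx^2$, so VSC always returns $(0,1)$ once $K$ is large. The sub-optimality then tends to $1$ as $T\to\infty$. With $\lambda=K\sqrt x$ and $\eps_c=x$, the printed bound is $O(\sqrt x)$ for large $K$ and $T$.

\para{3. Infinite action spaces.}
Let $\cA=[0,1]$, $r(a)=a$, and $\cF=\{r\}$. Then $\cC=0$ and $\ln\mathrm{Vol}(\cA)=0$, so the printed bounds can be made arbitrarily small for every $\pi$. But $\eta=0$, so the output is the uniform policy, which loses $1/4$ against the uniform policy on $[1/2,1]$.

\end{document}
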